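\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\tq}{\widetilde q}
\newcommand{\cc}{\mathsf c}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\title{A Sandwich Theorem for Noisy Hypergraph Projections\\ and the Threshold for Robust Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
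Fix $d\geq3$ and $0\leq\delta<1$, and let each $d$-subset of $n$ vertices be a hyperedge independently with probability $s=n^{-(d-1)+\delta+o(1)}$. We observe a graph $A$ in which a pair covered by a hyperedge appears with probability $p=\Omega(1)$ and any other pair with probability $q=o(1)$. Let $\tq$ be the edge density of $A$. We prove that $A$ can be sandwiched between two \ER{} graphs of density $(1\pm o(1))\tq$ if and only if $s=o(\tq^{\binom d2})$. There is no logarithmic loss, and the noiseless projection is included. The same condition characterizes the failure of reconstruction, and the failure of detection against a semirandom null in which the density is raised by an arbitrarily small constant fraction and an adversary deletes edges. For this null, the detection-reconstruction gap of Gong, Li and Xu therefore closes exactly. For polynomially small $q$ we also find how narrow the sandwich can be. We do so up to constant factors in the sparse part of the gap. In the dense part we do so up to polylogarithmic factors, provided that $p$ is bounded away from $1$ or $q$ is at least of the order of the density of the projection. The main tool is an inequality comparing the effects of a random clique and of a random edge on an arbitrary increasing event.
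\end{abstract}

\section{Introduction}

Data on group interactions often reach us as a graph. A meeting of five people is recorded as ten pairwise links, some of these are lost, and spurious links are added. The task of recovering the groups has been studied empirically \cite{YPP21,WK24} and, for random hypergraphs, mathematically. Bresler, Guo and Polyanskiy \cite{BGP24}, and then the same authors with Yao \cite{BGPY25}, located the reconstruction thresholds for a noiseless projection; see \cite{MG26} for hyperedges of several sizes. Gong, Li and Xu \cite{GLX25} added two-sided noise. When true links survive with constant probability, they found that the observation can be told apart from an \ER{} graph far beyond the point where the hyperedges stop being recoverable. They also considered whether a better null distribution would remove this gap, and showed that matching the edge density does not.

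This leaves a structural question. In the gap, the observed graph can be statistically very different from $G(n,r)$, and yet it reveals almost none of its hyperedges. In what sense is it a random graph? We show, for sparse observations with $p=\Omega(1)$, that it contains an \ER{} graph and is contained in another of asymptotically the same density, and that this happens exactly when reconstruction fails. Throughout the gap, sharp thresholds for monotone properties therefore transfer from $G(n,r)$ to the projection. Moreover, no test survives a \emph{monotone adversary} in the sense of \cite{BS95,FK01} with a small linear budget. Such adversaries were already known to move thresholds in the stochastic block model \cite{MPW16}; here they move the detection threshold precisely onto the reconstruction threshold.

Statements of this form originate in the sandwich conjecture of Kim and Vu \cite{KV04} for random regular graphs, proved in \cite{BIM25}. For unions of cliques, the closest earlier work is the coupling of Riordan \cite{Rio22} and Heckel \cite{Hec21}; see also \cite{MR25}. It places the projection of a random hypergraph with $s\sim r^{\binom d2}$ inside $G(n,r)$ when $r\leq n^{-2/d+\eta}$ for a small $\eta>0$. It is one-sided, and the hyperedges cover a vanishing fraction of the edges of $G(n,r)$. In our noiseless sandwich, which starts at the higher density $n^{-2/(d+1)}$, they cover almost all of them. Rybarczyk \cite{Ryb11} used couplings to compare monotone properties of $G(n,r)$ and of random intersection graphs in which almost all edges come from cliques of size two. Total variation comparisons appear in \cite{BBN20}, an algorithmic removal of planted triangles in \cite{BGP23}, and thresholds for unions of random motifs in \cite{AMP19}.

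Our proof does not build the coupling edge by edge. We show that, for every increasing event, adding a random $d$-clique to $G(n,r)$ has nearly the same effect as adding $\binom d2$ random edges, and we integrate this differential inequality. Trading one parameter for another in this way goes back to Aizenman and Grimmett \cite{AG91}; here we need the exchange rate up to a factor $1+o(1)$. The main difficulty occurs near the threshold, where many edges lie in atypically many or few cliques. We handle it by a switching argument on pivotal edges.

\section{Model definition and main results}

We use the model of \cite{GLX25}. A graph on $[n]$ is identified with its set of edges.

\begin{defn}\label{def:model}
Fix $d\geq3$. The hypergraph $\cH$ contains each $d$-set $\Psi\subset[n]$ independently with probability $s$. Its projection $\cP(\cH)$ is the set of pairs that lie in a hyperedge. Given $\cH$, the graph $A$ contains each pair independently, with probability $p$ if the pair is in $\cP(\cH)$ and with probability $q$ otherwise. Throughout we assume\footnote{Limits are taken as $n\to\infty$, and ``whp'' means with probability $1-o(1)$. We write $a\asymp b$ for $a=\Theta(b)$. The constants $c,C$ may change between occurrences, and may depend on $d$ and on the parameter sequences but not on $n$.}
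\[
s=n^{-(d-1)+\delta+o(1)}\ \text{ with }0\leq\delta<1,\qquad \liminf p>0,\qquad q=o(1)\,.
\]
\end{defn}

The noiseless case is $p=1$, $q=0$. Put
\[
k=\tbinom d2,\quad D=\tbinom{n-2}{d-2},\quad \rho=1-(1-s)^D,\quad \tq=q+(p-q)\rho,\quad m=s\tbinom nd,\quad N=\tq\tbinom n2 .
\]
Thus $\rho$ and $\tq$ are the edge densities of $\cP(\cH)$ and $A$, while $m=\E|\cH|$ and $N=\E|A|$. We have $\rho\sim sD$, $\tq\asymp q+\rho=o(1)$ and $m\asymp N\rho/\tq$. We also put
\[
\Delta_t(r)=\tbinom{n-2}{t-2}r^{\binom t2-1},\qquad \Delta(r)=\Delta_d(r),\qquad \Delta_*(r)=\min\{\Delta_3(r),\Delta_d(r)\},\qquad \ell=(\log n)^{2k+1}.
\]
Here $\Delta_t(r)$ is the expected number of $t$-cliques through a given edge of $G(n,r)$.

\begin{defn}
For random graphs $X,Y$ on $[n]$, let $\cc(X,Y)$ be the maximum of $\Pb(X\subset Y)$ over all couplings. Let $G_\eps^{\pm}\sim G(n,(1\pm\eps)\tq)$. Under the \emph{$\eps$-semirandom null}, an adversary sees $G^+_\eps$ and outputs any subgraph $X$ of it. The \emph{$\eps$-risk} of a test $\phi$ is $\Pb(\phi(A)=0)+\sup\Pb(\phi(X)=1)$, where the supremum is over adversaries.
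\end{defn}

Strassen's theorem \cite{Str65} states that
\begin{equation}\label{eq:strassen}
1-\cc(X,Y)=\max\big\{\E f(X)-\E f(Y):\ f\text{ increasing and }\{0,1\}\text{-valued}\big\}.
\end{equation}
The least possible $\eps$-risk is exactly $\cc(A,G_\eps^+)$. Indeed, an optimal $f$ in \eqref{eq:strassen} attains this value, and an adversary who outputs $A\cap G^+_\eps$ under an optimal coupling forces it. Our first result is the following.

\begin{thm}\label{thm:threshold}
In the setting of Definition~\ref{def:model}, the following are equivalent.
\begin{enumerate}
\item[(1)] $s=o(\tq^{\,k})$.
\item[(2)] (Sandwich) For every fixed $\eps\in(0,1)$ there is a coupling under which $G^-_\eps\subset A\subset G^+_\eps$ whp.
\item[(3)] (No robust detection) For every fixed $\eps\in(0,1)$, every test has $\eps$-risk at least $1-o(1)$.
\item[(4)] (No reconstruction) Every estimator $\widehat\cH(A)$ with $\E|\widehat\cH|=O(m)$ has $\E|\widehat\cH\cap\cH|=o(m)$.
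\end{enumerate}
\end{thm}

For the noiseless projection, (1) says that $\rho\,n^{2/(d+1)}\to\infty$. The equivalence of (1) and (4) is, at the level of exponents, due to \cite{BGPY25,GLX25}. The new content lies in (2) and (3).

Our second result finds the smallest usable $\eps$, which is also the largest perturbation that a test can tolerate. Suppose that $q=n^{-1+\beta+o(1)}$ with $\beta<1$; we allow $q=0$, $\beta=-\infty$. Put
\[
\kappa=\max\{\beta,\delta\},\qquad \beta_*=\frac{d-2}{d}+\frac{2\delta}{d(d-1)},\qquad w=\frac{\rho}{\tq\sqrt{\Delta_*(\tq)}}\,.
\]
Figure~1 of \cite{GLX25} has three regions. In Region I, where $\kappa<\frac{d-1}{d+1}$ and $\beta<\beta_*$, condition (1) fails and there is no sandwich. The other two regions form the gap, and they behave differently.

\begin{thm}\label{thm:width}
Assume Definition~\ref{def:model} and $q=n^{-1+\beta+o(1)}$ with $\beta<1$.
\begin{enumerate}
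\item[(1)] (Region II) Suppose $\kappa<\frac{d-1}{d+1}$ and $\beta>\beta_*$. There are constants $0<c<C$ such that
\[
\cc(A,G_\eps^+)\to\begin{cases}1&\text{if }\eps=Cs/q^k,\\0&\text{if }\eps=cs/q^k,\end{cases}
\qquad
\cc(G_\eps^-,A)\to\begin{cases}1&\text{if }\eps=C\rho/q,\\0&\text{if }\eps=c\rho/q.\end{cases}
\]
\item[(2)] (Region III) Suppose $\kappa>\frac{d-1}{d+1}$, and that $\limsup p<1$ or $\rho=O(q)$. Then both $\cc(A,G_\eps^+)$ and $\cc(G_\eps^-,A)$ tend to $1$ for $\eps=w\ell^2$. If $w\sqrt N\geq\ell^2$, both tend to $0$ for $\eps=w/\ell^2$. If $w\sqrt N\leq\ell^{-3}$, both tend to $1$ already for $\eps=0$.
\end{enumerate}
Whenever $\cc(A,G^+_\eps)\to0$ above, a polynomial-time test has $\eps$-risk $o(1)$.
\end{thm}

The square root in $w$ has a simple interpretation. The graph $A$ has order $m$ more $t$-cliques than $G(n,\tq)$. One edge changes this count by about $\Delta_t\pm\sqrt{\Delta_t}$, and since the number of edges is visible, an adversary can exploit only the fluctuation. It therefore needs about $m/\sqrt{\Delta_*}\asymp wN$ edits. We do not treat $p=o(1)$. Nor do we determine the width in Region III when $p\to1$ and $q=o(\rho)$, although Theorem~\ref{thm:threshold} covers that case.

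\subsection{The sandwich}

Let $G\sim G(n,r)$, and let $f$ be an increasing $\{0,1\}$-valued function of a graph. Write $G+\Psi$ for $G$ with all pairs of $\Psi$ added, and define
\[
I_2=\sum_{e}\E\big[f(G+e)-f(G)\big],\qquad I_d=\sum_{\Psi}\E\big[f(G+\Psi)-f(G)\big],
\]
where $e$ runs over pairs and $\Psi$ over $d$-sets. Since $D\binom n2=k\binom nd$, the relation $I_d\approx DI_2$ says that a random clique is worth $k$ random edges.

\begin{proposition}\label{prop:exchange}
There is $K=K(d)$ such that the following hold for large $n$, uniformly in $f$ and in $r\in[n^{-2},1/2]$.
\begin{enumerate}
\item[(1)] $I_d\leq K\max\{D,r^{1-k}\}\,I_2+n^{-4d}$.
\item[(2)] If $\Delta(r)\geq1$, then $|I_d-DI_2|\leq\ell\,\Delta_*(r)^{-1/2}DI_2+n^{-4d}$.
\item[(3)] For every $\eps>0$ there is $\Delta_0$ such that $|I_d-DI_2|\leq\eps DI_2+n^{-4d}$ whenever $\Delta(r)\geq\Delta_0$ and $n\geq n_0(\eps)$.
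\end{enumerate}
\end{proposition}

This is proved in Section~\ref{sec:exchange}. Item (3) is what removes the logarithms from Theorem~\ref{thm:threshold}. In Section~\ref{sec:couple} we integrate these inequalities to obtain couplings.

\begin{proposition}\label{prop:couple}
\begin{enumerate}
\item[(1)] Let $q_1\geq\max\{q,n^{-2}\}$, and suppose that $q_2:=q_1+2K(sD+sq_1^{1-k})=o(1)$. Then $\cc(A,G(n,q_2))\geq1-n^{-4d}$ for large $n$.
\item[(2)] If $s=o(\tq^{\,k})$, then $\cc(G^-_\eps,A)\to1$ and $\cc(A,G^+_\eps)\to1$ for every fixed $\eps\in(0,1)$.
\item[(3)] Under the hypotheses of Theorem~\ref{thm:width}(2), there is $C$ such that for $\eps=C\ell w$ and large $n$, both $\cc(G^-_\eps,A)$ and $\cc(A,G^+_\eps)$ are at least $1-n^{-4d}$.
\end{enumerate}
\end{proposition}

\subsection{Robust detection and reconstruction}

The converse bounds come from explicit tests, analysed in Section~\ref{sec:tests}.

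\begin{proposition}\label{prop:tests}
\begin{enumerate}
\item[(1)] Suppose $\Delta(\tq)=O(1)$. There is $c>0$ such that for $\eps\leq c\min\{1,s/\tq^{\,k}\}$, thresholding the number of $d$-cliques has $\eps$-risk $o(1)$.
\item[(2)] Suppose $s=O(\tq^{\,k})$ and $\Delta(\tq)\leq n^{-\Omega(1)}$. There is $c>0$ such that $\cc(G^-_\eps,A)\to0$ for $\eps\leq c\rho/\tq$.
\item[(3)] Assume the hypotheses of Theorem~\ref{thm:width}(2), $w\sqrt N\geq\ell^2$ and $\eps\leq w/\ell^2$. There is a polynomial-time checkable property that $A$ has whp, but that whp no subgraph of $G^+_\eps$ and no supergraph of $G^-_\eps$ has.
\end{enumerate}
\end{proposition}

We need the reconstruction threshold for arbitrary sequences rather than for exponents, so we give a short proof of it in Section~\ref{sec:rec}.

\begin{proposition}\label{prop:rec}
Conditions (1) and (4) of Theorem~\ref{thm:threshold} are equivalent.
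\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:threshold} and~\ref{thm:width}]
In Theorem~\ref{thm:threshold}, (1) implies (2) by Proposition~\ref{prop:couple}(2), after gluing the two couplings along $A$. Next, (2) implies (3) because the least $\eps$-risk is $\cc(A,G^+_\eps)$. If (1) fails, then $s/\tq^{\,k}=\Omega(1)$ along a subsequence. There $\Delta(\tq)=(sD/\tq)(\tq^{\,k}/s)=O(1)$, so (3) fails by Proposition~\ref{prop:tests}(1). Proposition~\ref{prop:rec} completes the proof.

In Region II, both $s/q^k$ and $\Delta(q)$ are polynomially small. Hence $sD/q=\Delta(q)s/q^k=o(s/q^k)$ and $\tq\sim q$. The upper coupling is Proposition~\ref{prop:couple}(1) with $q_1=q$. The lower one holds because $A$ contains $G(n,q)$ and $\tq-q\leq\rho$. The converses are Proposition~\ref{prop:tests}(1) and (2).

In Region III, apply Propositions~\ref{prop:couple}(3) and~\ref{prop:tests}(3). If $w\sqrt N\leq\ell^{-3}$ and $\eps=w\ell^2$, the relative entropy of $G^\pm_\eps$ with respect to $G(n,\tq)$ is $O(\eps^2N)=o(1)$. By Pinsker's inequality we may then replace $\eps$ by $0$.
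\end{proof}

\section{Proof of Proposition~\ref{prop:exchange}}\label{sec:exchange}

Let $G\sim G(n,r)$ and $\Delta=\Delta(r)$, and let $\Gamma(v)$ be the neighborhood of $v$ in $G$. For a pair $e$, let $Z_t(e)$ be the number of $t$-sets containing $e$ all of whose pairs other than $e$ lie in $G$, and put $Z=Z_d$. For distinct vertices $v,u,u'$, let $W_v(u,u')$ be the number of $d$-sets containing them all of whose pairs other than $vu$ and $vu'$ lie in $G$. Adding the edge $vu'$ leaves $W_v(u,u')$ unchanged and raises $Z(vu)$ by $W_v(u,u')$. Moreover,
\begin{equation}\label{eq:WZ}
\sum_{u'\in\Gamma(v)\setminus\{u\}}W_v(u,u')=(d-2)Z(vu)\,.
\end{equation}
Let $3\leq t\leq d$, and let $J$ be a graph on $[t]$ that does not contain $\{1,2\}$. Following \cite{Spe90}, an \emph{extension count} is the number of injections $[t]\to[n]$ that send $1,2$ to two given vertices and $J$ into $G$. Call $r$ \emph{critical} if $1\leq\Delta\leq\ell^4$; then $r=n^{-2/(d+1)+o(1)}$. The next two lemmas are proved in Appendix~\ref{sec:app}.

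\begin{lemma}\label{lem:ext}
\begin{enumerate}
\item[(a)] If $\Delta\geq1$, then with probability $1-n^{-\omega(1)}$ every extension count is within a factor $1\pm\ell\Delta_*(r)^{-1/2}$ of its mean.
\item[(b)] If $r$ is critical, then with probability $1-n^{-\omega(1)}$ every extension count with $t=d$ and $|J|\leq k-2$ is within a factor $1\pm o(1)$ of its mean.
\item[(c)] If $\Delta\leq n^{-\Omega(1)}$, there is a constant $L$ such that whp $\max_eZ(e)\leq L$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:link}
For every $B$ there are $L,K_1\geq1$, depending only on $d$ and $B$, with the following property. Let $r$ be critical and let $b=b(n)\geq K_1$. For large $n$, with probability at least $1-n^{-B}$, the following hold for all choices of the vertices involved.
\begin{enumerate}
\item[(P1)] $W_v(u,u')\leq L$.
\item[(P2)] $|\Gamma(v)|\sim nr$ and $\sum_{u'}W_v(u,u')\sim(d-2)\Delta/r$, uniformly.
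\item[(P3)] $\sum_{u\in\Gamma(v)}|Z(vu)-\Delta|\leq2\sqrt\Delta\,nr$. If $vu'\notin G$, then also
\[
\sum_uW_v(u,u')\,|Z(vu)-\Delta|\leq2\sqrt\Delta\,(d-2)\Delta/r\,.
\]
\item[(P4)] If $S\subset\Gamma(v)$ and $|S|\leq\big(\frac{b}{K_1\Delta}\big)^2|\Gamma(v)|$, then $\sum_{u\neq u'\in S}W_v(u,u')\leq K_1b|S|$.
\end{enumerate}
\end{lemma}

All random quantities below, and $1/r$, are at most $n^{O(1)}$, with an exponent depending only on $d$. Hence the failure of these lemmas contributes at most $n^{O(1)-B}$ to any expectation. We denote such terms by $\err$, and fix $B=B(d)$ so large that their total contribution is at most $n^{-4d}$.

\paragraph{Reduction to the last edge.}
Write $\partial_ef(G)=f(G+e)-f(G)\geq0$. Add the $k$ pairs of $\Psi$ to $G$ in a uniformly random order. A given pair $e$ is preceded by exactly a given set $J$ of $j$ other pairs with probability $1/(k\binom{k-1}{j})$. Also $\E[\partial_ef(G\cup J)]=r^{-j}\E[\partial_ef(G)\mathbf 1_{\{J\subset G\}}]$. Therefore
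\begin{equation}\label{eq:telescope}
I_d=\frac1k\sum_{j=0}^{k-1}\sum_e\E\big[\partial_ef(G)\,R_j(e)\big],\qquad R_j(e)=\frac{X_j(e)}{\binom{k-1}{j}r^j}\,,
\end{equation}
where $X_j(e)$ counts the pairs $(\Psi,J)$ such that $\Psi\supset e$ and $J\subset G$ consists of $j$ pairs of $\Psi$ other than $e$. Each $R_j(e)$ is a positive combination of extension counts and has mean $D$. So Lemma~\ref{lem:ext}(a) proves Item (2).

If $\Delta\geq\ell^4$, then also $\Delta_*(r)\geq\ell^4$ for large $n$, since $\Delta_3(r)\geq n^{1/5-o(1)}$ when $d\geq4$. In this range Item (2) implies Items (1) and (3).

Now let $r$ be critical. By Lemma~\ref{lem:ext}(b), each $j\leq k-2$ contributes $(1+o(1))DI_2/k+\err$ to \eqref{eq:telescope}. For a function $\varphi$ of a real variable $z$, put
\[
\langle\varphi\rangle=\sum_e\E\big[\partial_ef(G)\,\varphi(Z(e))\big].
\]
Then $\langle1\rangle=I_2$, and the term $j=k-1$ of \eqref{eq:telescope} equals $r^{1-k}\langle z\rangle/k=D\langle z\rangle/(k\Delta)$. It remains to compare $\langle z\rangle$ with $\Delta\langle1\rangle$. Define the sets of pivotal directions at $v$ by
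\[
S_v^-=\{u: f(G)=1,\ f(G-vu)=0\},\qquad S_v^+=\{u: f(G)=0,\ f(G+vu)=1\}.
\]
Then $S_v^-\subset\Gamma(v)$ and $S^+_v\cap\Gamma(v)=\emptyset$. Since $Z(e)$ does not depend on whether $e\in G$,
\begin{equation}\label{eq:piv}
\E\sum_v\sum_{u\in S_v^+}\varphi(Z(vu))=2\langle\varphi\rangle,\qquad
\E\sum_v\sum_{u\in S_v^-}\varphi(Z(vu))=\frac{2r}{1-r}\langle\varphi\rangle\,.
\end{equation}
In the sums below we abbreviate $Z=Z(vu)$ and $W=W_v(u,u')$, and $v,u,u'$ are always distinct.

\paragraph{Switching downwards.}
Let $\varphi$ be nondecreasing with values in $[0,1]$. Suppose that $u\in S_v^-$ and $u'\in\Gamma(v)\setminus S_v^-$. Then $f(G-vu')=1$, while $f(G-vu'-vu)=0$ by monotonicity. So $u$ still lies in $S_v^-$ after $vu'$ is deleted. The change of variables $G\mapsto G-vu'$ gives
\begin{equation}\label{eq:down}
\E\sum_v\sum_{u\in S_v^-}\ \sum_{u'\in\Gamma(v)\setminus S_v^-}W\varphi(Z)\leq\frac r{1-r}\,\E\sum_v\sum_{u\in S_v^-}\ \sum_{u'\notin\Gamma(v)}W\varphi(Z+W)\,.
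\end{equation}
Suppose that, on the event of Lemma~\ref{lem:link},
\begin{equation}\label{eq:theta}
\sum_{u\neq u'\in S}W\varphi(Z)\leq\theta|S|\qquad\text{for all $v$ and all }S\subset\Gamma(v)\,.
\end{equation}
Split \eqref{eq:WZ} according to whether $u'\in S_v^-$. Apply \eqref{eq:theta} with $S=S^-_v$ to one part, and \eqref{eq:down}, (P1) and (P2) to the other. By \eqref{eq:piv} we obtain
\begin{equation}\label{eq:stein}
\langle z\varphi(z)\rangle\leq(1+o(1))\Delta\langle\varphi(z+L)\rangle+\theta\langle1\rangle+\err\,.
\end{equation}

\paragraph{Proof of Item (1).}
Take $\varphi\equiv1$ and $b=K_1\Delta$. Then (P4) covers every $S$, so \eqref{eq:theta} holds with $\theta=K_1^2\Delta$. Hence $\langle z\rangle\leq(2+K_1^2)\Delta I_2+\err$, which settles critical $r$.

If $\Delta<1$, couple $G\subset G_1\sim G(n,r_1)$, where $\Delta(r_1)=1$. The upper bounds for $G_1$ pass to $G$ by monotonicity. Outside an event of probability $O(n^{-B})$, we get $R_j(e)\leq2D(r_1/r)^j\leq2r^{1-k}$ for $j\leq k-2$. We also get $\sum_{u'}W\leq2(d-2)/r_1$, and \eqref{eq:theta} with $\varphi\equiv1$ and $\theta=K_1^2$. The argument for \eqref{eq:stein} now gives $\langle z\rangle\leq(4+K_1^2)I_2+\err$, and Item (1) follows from \eqref{eq:telescope}.

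\paragraph{Proof of Item (3): upper bound.}
Fix $\eps\in(0,1)$, and let $r$ be critical with $\Delta\geq\Delta_0$, where $\Delta_0$ is large in terms of $\eps$ and $d$. Take
\[
\varphi(z)=\min\{1,(z-\Delta)_+/(\eps\Delta)\},\qquad b=\eps\Delta/K_1\,.
\]
We claim that \eqref{eq:theta} holds with $\theta=\eps\Delta$. If $|S|\leq\eps^2K_1^{-4}|\Gamma(v)|$, this is (P4). Otherwise we use $z\varphi(z)\leq2|z-\Delta|/\eps$ together with \eqref{eq:WZ}, (P3) and (P2):
\[
\sum_{u\neq u'\in S}W\varphi(Z)\leq(d-2)\sum_{u\in\Gamma(v)}Z\varphi(Z)\leq\frac{4d}{\eps}\sqrt\Delta\,nr\leq\eps\Delta|S|\,.
\]
Since $\varphi(z+L)\leq\varphi(z)+L/(\eps\Delta)$, \eqref{eq:stein} yields $\langle(z-\Delta)\varphi(z)\rangle\leq2\eps\Delta I_2+\err$. Finally $z-\Delta\leq\eps\Delta+(z-\Delta)\varphi(z)$, so
\begin{equation}\label{eq:upper}
\langle z\rangle\leq(1+3\eps)\Delta I_2+\err\,.
\end{equation}

\paragraph{Proof of Item (3): lower bound.}
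Let $\psi(z)=\min\{1,(\Delta-z)_+/(\eps\Delta)\}$, which is nonincreasing. Suppose that $u\in S_v^+$ and $u'\notin\Gamma(v)\cup S_v^+$. Then $f(G+vu')=0$ and $f(G+vu'+vu)=1$, so $u$ still lies in $S_v^+$ after $vu'$ is added. Therefore
\begin{equation}\label{eq:up}
\frac r{1-r}\,\E\sum_v\sum_{u\in S_v^+}\ \sum_{u'\notin\Gamma(v)\cup S_v^+}W\psi(Z)\leq\E\sum_v\sum_{u\in S_v^+}\ \sum_{u'\in\Gamma(v)}W\psi(Z-W)\,.
\end{equation}
By (P1), \eqref{eq:WZ} and \eqref{eq:piv}, the right side is at most $2(d-2)\langle z\psi(z-L)\rangle+\err$. To bound the left side, note that $\psi(Z)>0$ forces $Z<\Delta$. In that case (P2) and \eqref{eq:WZ} give $\sum_{u'\notin\Gamma(v)}W\geq(1-o(1))(d-2)\Delta/r$. From this we must remove the terms with $u'\in S_v^+$. As $\psi(z)\leq|z-\Delta|/(\eps\Delta)$, (P3) gives
\[
\sum_{u'\in S_v^+}\sum_uW\psi(Z)\leq|S_v^+|\,\frac{2}{\eps\sqrt\Delta}\,\frac{(d-2)\Delta}{r}\leq\eps|S_v^+|\,\frac{(d-2)\Delta}{r}\,.
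\]
Thus \eqref{eq:up} implies
\[
\Delta\langle\psi\rangle-(\eps+o(1))\Delta I_2\leq\langle z\psi(z-L)\rangle+\err\,.
\]
For $z\geq0$ we have $z\psi(z-L)\leq z\psi(z)+L(\Delta+L)/(\eps\Delta)$. Hence $\langle(\Delta-z)\psi(z)\rangle\leq2\eps\Delta I_2+\err$. Since $\Delta-z\leq\eps\Delta+(\Delta-z)\psi(z)$, we conclude that $\langle z\rangle\geq(1-3\eps)\Delta I_2-\err$. Together with \eqref{eq:upper} and \eqref{eq:telescope}, this proves Item (3) after rescaling $\eps$. \qed

\section{Proof of Proposition~\ref{prop:couple}}\label{sec:couple}

Let $\mathsf G_x$ be the set of pairs hit by a Poisson process of intensity $x$ on each pair, so that $\mathsf G_x\sim G(n,1-e^{-x})$. Let $\mathsf P_y$ be the projection of an independent Poisson process of intensity $y$ on each $d$-set. Put
\[
y_0=-\log(1-s),\qquad x_0=Dy_0,\qquad x_q=-\log(1-q)\,.
\]
Take independent graphs $G_0\sim G(n,q)$ and $M\sim G(n,\frac{p-q}{1-q})$, and define the increasing map $\cN(X)=G_0\cup(M\cap X)$. Then $\cN(\mathsf P_{y_0})$ has the law of $A$. Also $\cN(\mathsf G_x)$ is an \ER{} graph of density $q+(p-q)(1-e^{-x})$. Since $1-e^{-x_0}=\rho$, concavity shows that for $0\leq\eta\leq1$ this density is
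\begin{equation}\label{eq:density}
\text{at most }\tq+\eta\rho\ \text{ if }x=(1+\eta)x_0,\qquad\text{at least }\tq-\eta\rho\ \text{ if }x=(1-\eta)x_0\,.
\end{equation}
Fix an increasing $\{0,1\}$-valued $f$, write $X=\mathsf G_x\cup\mathsf P_y$, and let $F(x,y)=\E f(\cN(X))$. By \eqref{eq:strassen}, it suffices to compare $F(0,y_0)$ with values $F(x,0)$, uniformly in $f$. The Poisson form of Russo's formula gives
\[
\partial_xF=\sum_e\E\big[f(\cN(X+e))-f(\cN(X))\big],\qquad
\partial_yF=\sum_\Psi\E\big[f(\cN(X+\Psi))-f(\cN(X))\big].
\]

\begin{lemma}\label{lem:base}
Let $r=1-e^{-z}$ with $z=x+x_q$. The inequalities of Proposition~\ref{prop:exchange} that apply at density $r$ hold with $(I_2,I_d)$ replaced by $(\partial_xF,\partial_yF)$. If $\limsup p<1$, there is a constant $c_1>0$ such that the same is true for $z=x+x_q+c_1Dy$, with additive error $2n^{-4d}$.
\end{lemma}

\begin{proof}
Condition on $M$, and write $\cN(X)=(G_0\setminus M)\cup(M\cap(G_0\cup X))$. We claim that $M\cap(G_0\cup X)$ has the law of $M\cap(G\cup X')$, where $G\sim G(n,r)$ is independent of $X'$. Given the claim, we apply Proposition~\ref{prop:exchange} to the increasing function $G\mapsto f\big((G_0\setminus M)\cup(M\cap(G\cup X'))\big)$ and average over the other variables.

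For $z=x+x_q$, the claim holds with $X'=\mathsf P_y$. Now let $\limsup p<1$. For $e\in M$, let $D_e$ be the number of $d$-sets whose only pair in $M$ is $e$. Lemma~\ref{lem:ext}(a), applied to the complement of $M$, shows that $\min_eD_e\geq c_1D$ with probability $1-n^{-\omega(1)}$. These $d$-sets hit the pairs $e\in M$ independently, with intensities $yD_e$. We move intensity $c_1Dy$ from each of them into $G$, and leave the rest of $\mathsf P_y$ in $X'$. The exceptional $M$ contribute $n^{-\omega(1)}$.
\end{proof}

Suppose that $\partial_yF\leq\lambda\,\partial_xF+2n^{-4d}$ on the segment from $(x_1,y_1)$ to $(x_1+\lambda y_1,0)$, where $y_1\leq y_0$. Integrating along the segment gives
\begin{equation}\label{eq:path}
F(x_1,y_1)\leq F(x_1+\lambda y_1,0)+n^{-4d}\,.
\end{equation}
Likewise, $\partial_yF\geq\lambda\,\partial_xF-2n^{-4d}$ on the segment gives $F(x_1,y_1)\geq F(x_1+\lambda y_1,0)-n^{-4d}$.

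\paragraph{Item (1).}
Raising $q$ only enlarges $A$, so we may assume that $q=q_1$. Take $\lambda=K\max\{D,q^{1-k}\}$ and $(x_1,y_1)=(0,y_0)$. Along the segment we have $q\leq r\leq q+\lambda y_0\leq q_2$, so Proposition~\ref{prop:exchange}(1) applies. By \eqref{eq:path}, $F(0,y_0)\leq F(\lambda y_0,0)+n^{-4d}$, and $\cN(\mathsf G_{\lambda y_0})$ has density at most $q_2$.

\paragraph{Item (2).}
Passing to subsequences, we may assume that $\rho=o(q)$ or $q=O(\rho)$. In the first case $\tq\sim q$. The graph $A$ contains $G(n,q)$, and Item (1) with $q_1=q$ gives $q_2\sim q$.

In the second case $\Delta(\rho)\sim\rho^k/s\to\infty$. Fix $\eta\in(0,1/2)$. Proposition~\ref{prop:exchange}(3) applies with accuracy $\eta$ whenever $\eta x_0/k\leq x=o(1)$. Taking $\lambda=(1+\eta)D$, we obtain
\[
F(0,y_0)\leq F(\eta x_0,y_0)\leq F((1+2\eta)x_0,0)+n^{-4d}\,.
\]
For the other direction, split $\mathsf P_{y_0}$ into independent copies of $\mathsf P_{\eta y_0}$ and $\mathsf P_{(1-\eta)y_0}$. Keep one uniformly random pair from each point of the first process. By Poisson thinning, these pairs form a copy of $\mathsf G_{\eta x_0/k}$. Taking $\lambda=(1-\eta)D$, we obtain
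\[
F(0,y_0)\geq F\big(\eta x_0/k,(1-\eta)y_0\big)\geq F((1-2\eta)x_0,0)-n^{-4d}\,.
\]
Since $\rho=O(\tq)$ and $\eta$ is arbitrary, \eqref{eq:density} finishes the proof.

\paragraph{Item (3).}
Here $\Delta_*(\tq)\geq n^{\Omega(1)}$. Let $\eta=C\ell\Delta_*(\tq)^{-1/2}=o(1)$, and consider the two segments that start at $(0,y_0)$ and have $\lambda=(1\pm\eta)D$. On them $x+Dy\sim\rho$. If $\rho=O(q)$, use $z=x+x_q$ in Lemma~\ref{lem:base}; otherwise use $z=x+x_q+c_1Dy$. In both cases $r\asymp\tq$ along the segments, with constants that do not depend on $C$. For large $C$, Proposition~\ref{prop:exchange}(2) therefore gives $|\partial_yF-D\partial_xF|\leq\eta D\partial_xF+2n^{-4d}$. Hence
\[
F((1-\eta)x_0,0)-n^{-4d}\leq F(0,y_0)\leq F((1+\eta)x_0,0)+n^{-4d}\,.
\]
We conclude by \eqref{eq:density}, since $\eta\rho=C\ell w\tq$. \qed

\section{Proof of Proposition~\ref{prop:tests}}\label{sec:tests}

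Let $\cK_t(X)$ be the number of $t$-cliques in a graph $X$, and put $c_0=\frac12(\liminf p)^k$. We realize $A$ through independent uniform variables $U_e$: a pair $e$ lies in $A$ if $U_e\leq q$, or if $U_e\leq p$ and $e\in\cP(\cH)$.

\begin{lemma}\label{lem:mean}
For $3\leq t\leq d$ and large $n$, we have $\E\cK_t(A)\geq\binom nt\tq^{\binom t2}+c_0m$.
\end{lemma}

\begin{proof}
Fix a $t$-set $Q$ and put $h=\binom t2$. Let $\sigma\sim s\binom{n-t}{d-t}$ be the probability that some hyperedge contains $Q$. On this event, $Q$ is a clique with probability $p^h$. Conditionally on its complement, the remaining variables are independent. The $h$ events $\{e\in A\}$ with $e\subset Q$ are then monotone in the same direction, and each has probability at least $\tq-\sigma$. By Harris's inequality,
\[
\Pb(Q\text{ is a clique of }A)\geq\sigma p^h+(1-\sigma)(\tq-\sigma)_+^h\geq\tq^{\,h}+\sigma(p^h-o(1))\,.
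\]
Now sum over $Q$, using $\binom nt\sigma\sim\binom dtm$.
\end{proof}

Fix $t$, $0\leq a\leq n^{d-2}$ and $b\geq1$. Call a graph $X$ \emph{regular} if $|Z_t(e)-a|\leq b$ for all pairs $e$, where $Z_t$ is computed in $X$. Put $T(X)=\cK_t(X)-a|X|$.

\begin{lemma}\label{lem:lip}
If $X\subset Y$ are both regular, then $|T(Y)-T(X)|\leq b|Y\setminus X|$. If $A$ is regular with probability $1-O(n^{-4d})$, then $\Var T(A)=O(b^2N)$. Moreover $\Var|A|=O(N)$. The variance statements also hold for $G(n,r)$ with $r=O(\tq)$.
\end{lemma}

\begin{proof}
Every graph between $X$ and $Y$ is regular, because $Z_t(e)$ is increasing. Adding an edge $e$ changes $T$ by $Z_t(e)-a$, which proves the first claim.

Resampling one hyperedge indicator or one $U_e$ produces a graph $A'$ that has the law of $A$ and is nested with $A$. For a hyperedge indicator, the two graphs differ with probability at most $2s$, and by at most $k$ edges. For $U_e$, they differ with probability at most $2\tq$, and by at most one edge. The Efron--Stein inequality gives $\Var|A|=O(m+N)=O(N)$ and $\Var T(A)=O(b^2N)+O(n^d\cdot n^{2d}\cdot n^{-4d})$. The proof for $G(n,r)$ is the same.
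\end{proof}

\paragraph{Item (1).}
Put $\mu=\binom nd\tq^{\,k}$ and $c=2^{-k-1}c_0$. The test outputs $1$ when $\cK_d\geq\mu+\frac34c_0m$. It is increasing, so under the null we need only consider $G^+_\eps$ itself. Passing to subsequences, we may assume that $\mu=o(m)$ or $m=O(\mu)$.

If $\mu=o(m)$, then $\cK_d(G_\eps^+)=o(m)$ whp by Markov's inequality. The number of hyperedges that are cliques of $A$ has mean $p^km$. Its variance is at most $m+mksD=O(m)$, since $d$-sets with no common pair contribute independently. So the test succeeds.

If $m=O(\mu)$, Proposition~\ref{prop:couple}(1) with $q_1=\tq$ gives
\begin{equation}\label{eq:dom}
\cc(A,G(n,C\tq))\geq1-n^{-4d}\,.
\end{equation}
Apply Lemma~\ref{lem:ext}(a) at a density $r\geq C\tq$ with $1\leq\Delta(r)=O(1)$. It shows that $A$ and $G^\pm_\eps$ are regular with probability $1-O(n^{-4d})$, for $t=d$, $a=0$ and some $b=O(\ell)$. Since $N=O(n^{2-2/(d+1)})$ and $m\geq n^{1-o(1)}$, we have $b\sqrt N=o(m)$. By Lemmas~\ref{lem:mean} and~\ref{lem:lip}, whp
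\begin{equation}\label{eq:excess}
\cK_d(A)\geq\mu+(c_0-o(1))m,\qquad \cK_d(G^\pm_\eps)\leq(1\pm\eps)^k\mu+o(m)\,.
\end{equation}
As $((1+\eps)^k-1)\mu\leq2^k\eps\mu\leq c_0m/2$, the test succeeds.

\paragraph{Item (2).}
The bounds \eqref{eq:dom} and \eqref{eq:excess} still hold. By \eqref{eq:dom} and Lemma~\ref{lem:ext}(c), whp every edge of $A$ lies in at most $L$ cliques of size $d$. Also $|A|-|G^-_\eps|\leq\eps N+o(m)$ whp. So under any coupling, whp the inclusion $G^-_\eps\subset A$ implies
\[
(c_0-o(1))m\leq\cK_d(A)-\cK_d(G^-_\eps)\leq L\eps N+o(m)\leq(Lck+o(1))m\,.
\]
This is false for $c<c_0/(Lk)$.

\paragraph{Item (3).}
Choose $t\in\{3,d\}$ with $\Delta_t(\tq)=\Delta_*(\tq)$. Put $a=\Delta_*(\tq)$, $h=\binom t2$ and $b=C'\ell\sqrt a$, where $C'$ is a large constant. Note that $w=O(a^{-1/2})$. By Lemma~\ref{lem:ext}(a), every $G(n,r)$ with $|r/\tq-1|\leq C\ell w$ is regular with probability $1-n^{-\omega(1)}$. Proposition~\ref{prop:couple}(3) and the monotonicity of $Z_t$ then show that $A$ is regular with probability $1-O(n^{-4d})$. Since $m\asymp wN\sqrt a$, our assumptions give
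\begin{equation}\label{eq:small}
b\big(\eps N+\sqrt{\ell N}\big)=o(m),\qquad \eps^2aN=o(m)\,.
\end{equation}
Let $T_0=\binom nt\tq^{\,h}-aN$. By Lemma~\ref{lem:mean}, $\E T(A)\geq T_0+c_0m$. On the other hand $aN=h\binom nt\tq^{\,h}$, so the terms linear in $\eps$ cancel in $\E T(G^\pm_\eps)$, and $\E T(G_\eps^\pm)=T_0+O(\eps^2aN)$.

Say that $X$ \emph{passes} if it is regular, $\big||X|-N\big|\leq\sqrt{\ell N}$, and $T(X)\geq T_0+c_0m/2$. This can be checked in polynomial time. By Lemma~\ref{lem:lip} and \eqref{eq:small}, $A$ passes whp. Similarly, whp $G^\pm_\eps$ is regular, has $N\pm(\eps N+\sqrt{\ell N})$ edges, and satisfies $T(G^\pm_\eps)\leq T_0+o(m)$. On this event, a passing graph $X$ that is nested with $G^\pm_\eps$ would satisfy
\[
T(X)\leq T(G^\pm_\eps)+b\big(\eps N+2\sqrt{\ell N}\big)\leq T_0+o(m)\,,
\]
which is a contradiction. \qed

\section{Proof of Proposition~\ref{prop:rec}}\label{sec:rec}

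Suppose first that $\tq^{\,k}=O(s)$ along a subsequence. On this subsequence let $\widehat\cH$ be the set of all $d$-cliques of $A$, as in \cite{BGPY25,GLX25}, and elsewhere let it be empty. Along the subsequence, $\E|\widehat\cH\cap\cH|=p^km$. Proposition~\ref{prop:couple}(1) with $q_1=\max\{\tq,s^{1/k}\}$ gives $q_2=O(s^{1/k})$, and hence $\E|\widehat\cH|=O(m)$. So (4) fails.

Now suppose that $s=o(\tq^{\,k})$ and $\E|\widehat\cH|=O(m)$. We may again assume that $\rho=o(q)$ or $q=O(\rho)$. Adding one hyperedge multiplies the likelihood of $A$ by at most $q^{-k}$. In the first case we therefore have $\Pb(\Psi\in\cH\mid A)\leq2s/q^k=o(1)$ for every $\Psi$, and so $\E|\widehat\cH\cap\cH|=o(m)$.

In the second case $\rho^k/s\to\infty$. View $\widehat\cH$ as a randomized function of $\cP(\cH)$. After a uniformly random relabeling of the vertices, we may assume that $\alpha=\Pb(\Psi\in\widehat\cH\mid\Psi\in\cH)$ and $\Pb(\Psi\in\widehat\cH)=O(s)$ do not depend on $\Psi$. Proposition~\ref{prop:couple}(1), for the noiseless model with $q_1=\rho$, shows that $\Psi$ is a clique of $\cP(\cH)$ with probability $O(\rho^k)$.

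Let $\sigma_\Psi=\mathbf 1_{\{\Psi\in\cH\}}$. Let $\xi_\Psi=0$ if $\Psi$ is not a clique of $\cP(\cH)$, and $\xi_\Psi=1+\mathbf 1_{\{\Psi\in\widehat\cH\}}$ otherwise. The mutual information $I(\sigma_\Psi;\xi_\Psi)$ is at least $s$ times the relative entropy of the law of $\xi_\Psi$ given $\sigma_\Psi=1$ with respect to its unconditional law. Thus
\[
I(\sigma_\Psi;\cP(\cH))\geq s\Big[(1-\alpha)\log\frac1{\rho^k}+\alpha\log\frac1s-O(1)\Big]=s\Big[k\log\frac1\rho+\alpha\log\frac{\rho^k}{s}-O(1)\Big].
\]
The $\sigma_\Psi$ are independent, so the sum of these informations over $\Psi$ is at most the entropy of $\cP(\cH)$. That entropy is at most $\binom n2\rho\log(e/\rho)\leq km\log(e/\rho)$. Hence $\alpha\log(\rho^k/s)=O(1)$, and $\E|\widehat\cH\cap\cH|=\alpha m=o(m)$. \qed

\appendix

\section{Proofs of Lemmas~\ref{lem:ext} and~\ref{lem:link}}\label{sec:app}

We use the Kim--Vu inequality \cite{KV00} (see also \cite[Section~7.8]{AS16}) in the following form. Let $Y$ be a multilinear polynomial of degree at most $h$, with nonnegative coefficients, in the edge indicators of $G(n,r)$. Let $E'$ be the maximum of $\E\,\partial_SY$ over nonempty sets $S$ of pairs, where $\partial_S$ is the partial derivative in the variables of $S$. Then with probability $1-n^{-\omega(1)}$,
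\begin{equation}\label{eq:KV}
|Y-\E Y|\leq C_h(\log n)^{2h}\sqrt{E'\max\{\E Y,E'\}}\,.
\end{equation}
Put $\gamma=1/(d+1)$. If $r\leq n^{-2\gamma+o(1)}$ and $2\leq t\leq d$, then
\begin{equation}\label{eq:complete}
n^{d-t}r^{k-\binom t2}\leq n^{-\gamma(d-t)(t-2)+o(1)}\,.
\end{equation}
So the expected number of ways to complete $t$ given vertices to a $d$-clique is at most $n^{o(1)}$, and it is at most $n^{-\gamma+o(1)}$ if $3\leq t<d$.

\paragraph{Lemma~\ref{lem:ext}(a), (b) and (P2).}
Let $Y$ be an extension count at a pair $e$, and suppose that $\partial_SY\neq0$. If $S$ and $e$ together span $t'$ vertices, then $3\leq t'\leq d$, $|S|\leq\binom{t'}2-1$, and
\[
\E\,\partial_SY\leq C\,\E Y\big/\big(n^{t'-2}r^{|S|}\big)\,.
\]
The logarithm of $n^{t'-2}r^{\binom{t'}2-1}$ is concave in $t'$, so the denominator is at least $\Delta_*(r)$. If $\Delta\geq1$, then $\Delta_*(r)=\Omega(1)$, and \eqref{eq:KV} gives (a). For critical $r$ and $t'<d$, the denominator is at least $n^{\gamma(t'-2)(d-t')-o(1)}$. For $t'=d$ and $|S|\leq k-2$, it is at least $\Delta/r$. Both are polynomially large, which gives (b). The sum $\sum_{u'}W_v(u,u')$ is a multiple of an extension count with $|J|=k-2$, and its mean is $(d-2)\Delta/r$. With the Chernoff bound for degrees, this proves (P2).

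\paragraph{Lemma~\ref{lem:ext}(c) and (P1).}
By the sunflower lemma \cite{ER60}, for each $h\geq2$ there is $L$ such that any family of more than $L$ sets of size $d$ contains $h$ sets whose pairwise intersections all equal one core. Consider such sunflowers with a core of size $t<d$, in which all pairs of the $h$ sets that are not inside the core belong to $G$. Their expected number is at most $n^t(n^{d-t}r^{k-\binom t2})^h$. If $W_v(u,u')>L$, there is one with $t\geq3$. By \eqref{eq:complete}, this has probability $o(n^{-B})$ when $h$ is large. If $Z(e)>L$, there is one with $t\geq2$. For $t=2$ the bound is $n^2(C\Delta)^h$, so (c) follows in the same way.

\paragraph{(P3).}
Fix $v$. We treat the two sums together, as sums over \emph{terms} $(u,V,T)$, where $V$ is a vertex set and $T$ is a set of pairs.
\begin{itemize}
\item Case 1. Put $R=\{v\}$. The terms have $u\neq v$, $V=\{v,u\}$ and $T=\{vu\}$. Put $\mu=(n-1)r$.
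\item Case 2. Fix $u'$ and put $R=\{v,u'\}$. The terms have $u\notin R$, a $d$-set $V\supset\{v,u,u'\}$, and $T$ equal to the set of pairs of $V$ other than $vu$ and $vu'$. Put $\mu=(d-2)\Delta/r$.
\end{itemize}
In both cases $\sum r^{|T|}=\mu$, where the sum is over all terms. A \emph{page} of $u$ is a $d$-set that contains $v$ and $u$ and, in Case 2, avoids $u'$. Its edges are its pairs other than $vu$. Let $Z'(u)$ count the pages whose edges all lie in $G$. Then $Z'(u)=Z(vu)$ in Case 1, and also in Case 2 when $vu'\notin G$. For $i=0,1,2$, put
\[
Y_i=\sum_{(u,V,T)}\mathbf 1_{\{T\subset G\}}Z'(u)^i\,.
\]
We expand $Y_i$ as a sum over a term followed by $i$ pages, and sum over the pages one at a time. By \eqref{eq:complete}, each page contributes a factor at most $n^{o(1)}$ to the expectations below. A page with at least $3$ and fewer than $d$ previously fixed vertices contributes at most $n^{-\gamma+o(1)}$.

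We first compute the means. The main contribution comes from tuples in which each page either repeats an earlier page or meets the earlier vertices only in $\{v,u\}$. It is $\mu(\nu_i+n^{-\Omega(1)})$, where $(\nu_0,\nu_1,\nu_2)=(1,\Delta,\Delta^2+\Delta)$. In any other tuple, consider the first page that is not of this kind. It has at least $3$ fixed vertices. If it has fewer than $d$, we gain $n^{-\gamma+o(1)}$. If it has $d$, then we are in Case 2 and it is the second page. It then contains a vertex of $V$ outside the first page, and a vertex of the first page outside $V$. The pair joining them is a new edge, so we gain $O(r)$. Hence $\E Y_i=\mu(\nu_i+n^{-\Omega(1)})$, where the error terms may have either sign.

Next we bound $\E\,\partial_SY_i$ for $S\neq\emptyset$, regarding the vertices of $S$ as fixed from the start. No monomial uses a pair inside $R$, so we may assume that $S$ has a vertex $v_1\notin R$. There are two kinds of terms.
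\begin{itemize}
\item Suppose $V$ contains a vertex of $S$ outside $R$. In Case 1 there are $O(1)$ such terms. In Case 2, $V$ has $t\geq3$ fixed vertices, and the sum of $r^{|T\setminus S|}$ is $O(n^{d-t}r^{k-\binom t2-1})$ for $t<d$ and $O(1)$ for $t=d$. In both cases the sum is at most $n^{-\Omega(1)}\mu$.
\item Suppose not. Then $T\cap S=\emptyset$, so these terms have total weight at most $\mu$. Some page must contain $v_1$, and the first such page has the three fixed vertices $v,u,v_1$. If it has fewer than $d$ fixed vertices, we gain $n^{-\gamma+o(1)}$. Otherwise we gain $O(r)$ from the pair $uv_1$, which lies neither in $S$, nor in $T$, nor in an earlier page.
\end{itemize}
So $E'\leq n^{-\Omega(1)}\mu$, and \eqref{eq:KV} gives $|Y_i-\mu\nu_i|\leq n^{-\Omega(1)}\mu$ with probability $1-n^{-\omega(1)}$. On this event $Y_0\sim\mu$ and $Y_2-2\Delta Y_1+\Delta^2Y_0=\mu(\Delta+o(1))$. The Cauchy--Schwarz inequality now gives both bounds in (P3).

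\paragraph{(P4).}
We use the disjointness argument of Erd\H{o}s and Tetali \cite{ET90}. Condition on $U=\Gamma(v)$, with $n'=|U|\sim nr\geq n^{1/2-o(1)}$. For $u,u'\in U$, the number $W_v(u,u')$ counts the $(d-1)$-cliques of $G[U]$ that contain $u$ and $u'$. Fix $S\subset U$ and put $x=|S|/n'$. Call a $(d-1)$-clique of $G[U]$ \emph{inner} if it has at least two vertices in $S$. The expected number of inner cliques is at most
\[
|S|^2(n')^{d-3}r^{\binom{d-1}2}\leq K_0\Delta x|S|\,,\qquad K_0=K_0(d)\,.
\]
Take $K_1\geq\max\{d^4L,e^{3/2}K_0\}$. Suppose that (P1) holds and that the inequality in (P4) fails for $S$. Then there are more than $d^2Lb|S|$ inner cliques, and each shares an edge with at most $d^2L$ of them. So there are $h=\lceil b|S|\rceil$ edge-disjoint inner cliques. If $x\leq(b/(K_1\Delta))^2$, the probability that such a family exists is at most
\[
\frac{(K_0\Delta x|S|)^h}{h!}\leq\Big(\frac{eK_0\Delta x}{b}\Big)^h\leq\Big(\frac xe\Big)^{b|S|/2}.
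\]
There are at most $(e/x)^{j}$ sets $S$ of size $j=xn'$, and $(j/(en'))^j$ is decreasing for $1\leq j\leq n'$. The total probability is therefore at most
\[
\sum_{j=1}^{n'}\Big(\frac{j}{en'}\Big)^{j(b/2-1)}\leq(n')^{2-b/2}\,.
\]
Since $b\geq K_1$, this is $o(n^{-B-1})$ when $K_1$ is large. A union bound over $v$ completes the proof. \qed

\end{document}
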